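# Tight Approximation Thresholds for Placing Service Function Chains on a Fixed Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomassilli, Giroire, Huin and Pérennes approximate the minimum-cost placement of ordered service chains within a factor that grows with the number of demands. We determine the best factor that does not, when the network and its routes (simple paths) are fixed and the functions, costs and demands form the input. Fix a chain length $s\ge2$ and let $\kappa_s=1/\ln\frac{s}{s-1}$, so that $s-1<\kappa_s<s$. In the worst case over $n$-node networks with at most one route per source–destination pair, the optimal ratio is $(2+o(1))\kappa_s\ln n$. In the worst case over lines, it is exactly $s$. When chains may be as long as routes, we find the exact threshold of every individual network. It is $3/2$ already on a line with three nodes. The lower bounds assume $\mathrm{P}\ne\mathrm{NP}$ and use the Unique Games Theorem of 2026.

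**Keywords:** Network function virtualization, Service function chains, Hardness of approximation, LP rounding

## 1 Introduction

A virtualized network provides a service by sending a flow through several software functions in a prescribed order. The topology and the routes of such a network change slowly, whereas customers and their functions keep being added. It is therefore natural to ask for placement guarantees that depend on the network and not on the traffic.

**The Problem.** We study the SFC Placement Problem of Tomassilli et al. [1, 2]. Each demand has a path and a chain of functions. Functions must be installed at minimum cost so that every demand meets its chain in order. For a set $\mathcal D$ of demands, chains of length at most $s$ and paths of at most $l$ nodes, their ratio is about $\ln|\mathcal D|+(s-1)\ln l$. Their lower bound comes from Set Cover and needs a network that grows with the instance. We ask how far the ratio can be lowered on a given network.

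**Contributions.** The *load* of a network is the largest number of routes through one node.

- For load at most $r$, where $r\geq3$, we obtain the ratio $\kappa_s(\ln r+\ln\ln r+O(1))$, whatever the number of demands (Theorem 1).
- For fixed $s\ge2$, this is optimal in the worst case up to an additive $O(\ln\ln r)$ (Theorem 2). Thus $\ln|\mathcal D|$ can be removed, but a product of the chain length and a logarithm must then remain. With at most one route per pair of nodes, the worst-case threshold is $(2+o(1))\kappa_s\ln n$.
- On lines, the worst-case threshold is exactly $s$ (Theorem 3).
- For every network and every $s\ge l$, the threshold is the least $\rho$ for which the nodes can carry dependent uniform $[0,1]$ variables summing to at most $\rho$ on every route (Theorem 4).

The lower bounds use node-dependent costs and an unbounded number of functions, as [1] allows. They hold even when no chain repeats a function. They rely on the preprint [10], and without it they hold under the Unique Games Conjecture.

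**State of the art.** The long version [2] also gives an exact algorithm for a special case on trees. Sang et al. [3] prove logarithmic hardness for a single function, again on growing networks. We know of no earlier approximation threshold for ordered chains on a fixed network.

The results closest to Theorem 4 concern vertex cover in $k$-partite hypergraphs. Lovász [4] rounds its LP within $k/2$ using correlated thresholds. This factor is tight for the LP [5] and under Unique Games [6]. Theorem 4 extends these arguments to arbitrary route systems, and for one-hop routes it gives the quantity in Singh's formula for the vertex cover gap [7].

Our passage from gaps to hardness follows Kumar et al. [8]. Elbassioni, Gajjala and Ray [9] recently used that method with set-valued variables, as we do, for geometric stabbing. The gap instance of Theorem 2 combines the polynomial designs of [13] with random partitions, which are familiar from Set Cover [14].

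**Content.** Section 2 fixes the model. Section 3 proves the four theorems. Section 4 evaluates the threshold on specific networks.

## 2 Problem Formulation

A *routing* $\mathcal R$ is a family of simple paths, called routes, that cover the nodes of a digraph $G=(V,E)$. Let $n=|V|$, and let $l$ be the largest number of nodes on a route. An *interval* is a subpath of a route. For fixed $\mathcal R$ and $s$, SFC-PLACEMENT is the following problem.

**Input:** A set $\mathcal F$ of functions, rational costs $c(v,f)\ge0$, and a set $\mathcal D$ of demands. A demand consists of an interval, called its path, and a chain $f_1,\dots,f_k$ with $k\le s$.

**Output:** A set $S_f\subseteq V$ for each function $f$, such that every demand is satisfied. This means that its path contains nodes $v_1\le\dots\le v_k$, in path order, with $v_j\in S_{f_j}$.

**Objective:** Minimize $\sum_f c_f(S_f)$, where $c_f(S)=\sum_{v\in S}c(v,f)$.

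The *threshold* $\alpha(\mathcal R,s)$ is the infimum of the ratios achievable in polynomial time. All lower bounds on $\alpha$ assume $\mathrm P\ne\mathrm{NP}$ and use [10].

**Definition 1** ([1])**.** A *proper cut* of a demand is a partition of its path into consecutive, possibly empty, intervals $I_1,\dots,I_k$. It is *hit* if $S_{f_j}\cap I_j\neq\emptyset$ for some $j$.

**Lemma 1** ([1])**.** *A demand is satisfied if and only if all its proper cuts are hit.*

*Proof.* Given $v_1\le\dots\le v_k$, the least $j$ with $v_j\in I_1\cup\dots\cup I_j$ has $v_j\in I_j$. Conversely, walk along the path and apply each function as early as possible. If the chain is never completed, put each node in $I_j$, where $j$ is the index pending when we leave it. This cut is not hit. ∎

The flow LP of [1] is solvable in polynomial time. It gives values $x(v,f)\in[0,1]$ of total cost at most the optimum, such that every proper cut satisfies
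$$\sum_{j}\sum_{v\in I_j}x(v,f_j)\ge1.\tag{1}$$

## 3 Approximation Thresholds for SFC-PLACEMENT

A gap for (1) need not imply hardness on a fixed network. For example, when $s=1$, each function can be placed optimally by enumeration. We need a stronger kind of fractional solution.

**Definition 2.** A *local solution* gives each function $f$ a rational probability distribution $\mu_f$ on subsets of $V$. For every demand $d$ with chain $f_1,\dots,f_k$, there must be a distribution $\nu_d$ on tuples $(S_1,\dots,S_k)$ such that:

- $S_j$ has law $\mu_{f_j}$ for every $j$;
- for every tuple in the support, the path of $d$ contains nodes $v_1\le\dots\le v_k$ with $v_j\in S_j$.

Two occurrences of the same function may receive different sets. The *value* of the local solution is $\sum_f\mathbb E_{S\sim\mu_f}c_f(S)$.

**Proposition 1.** *Suppose that an instance has optimum $\mathrm{OPT}$ and a local solution of value $\lambda>0$. Then approximation within any factor below $\mathrm{OPT}/\lambda$ is NP-hard on instances with the same paths and chain lengths, even if no chain repeats a function.*

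The proof uses two known results.

*Unique Games* ([10, Theorem 1.1 and Lemma A.1], in the form introduced in [11]). For all $\eta,\zeta>0$ there is an $m$ for which the following problem is NP-hard. We are given a bipartite graph on $A\cup B$, regular on $A$, with a permutation $\pi_{ab}$ of $[m]$ on each edge. A labeling $\sigma$ satisfies $ab$ if $\sigma(a)=\pi_{ab}(\sigma(b))$. We must distinguish two cases.

- YES: some labeling satisfies all edges incident to a set $A'\subseteq A$ with $|A'|\ge(1-\eta)|A|$.
- NO: every labeling satisfies at most a $\zeta$ fraction of the edges.

*Mossel's theorem* ([12, Theorem 1.14 and Lemma 2.9], in its standard low-degree form). Let $\nu$ be a distribution on a finite product $\Omega_1\times\dots\times\Omega_k$ whose support is connected under changes of one coordinate. For every $\delta>0$ there are $\tau>0$ and $D$, independent of $m$, with the following property. If functions $g_j:\Omega_j^m\to[0,1]$ have means at least $\delta$ and $\mathbb E_{\nu^{\otimes m}}\prod_jg_j=0$, then $\mathrm{Inf}_i^{\le D}(g_j)\ge\tau$ for some $i,j$.

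Here $\mathrm{Inf}_i^{\le D}(g)$ is the degree-$D$ influence of coordinate $i$. It is convex in $g$. For $[0,1]$-valued $g$ it is at most 1, and its sum over $i$ is at most $D$.

*Proof of Proposition 1.* Let $M=\sum_fc_f(V)$, and fix small rationals $\eta>0$ and $0<\gamma<\mathrm{OPT}$. In every $\mu_f$ and $\nu_d$, replace each set by $V$ independently with probability $\eta$. This gives a local solution of value at most $\lambda+\eta M$. The support of each $\nu_d$ is now connected through $(V,\dots,V)$. Let $\Omega_f$ be the support of the new $\mu_f$.

Given a unique game, create a function $(a,f,z)$ for all $a\in A$, $f\in\mathcal F$ and $z\in\Omega_f^m$. Its cost at $v$ is $c(v,f)\mu_f^{\otimes m}(z)/|A|$. For an edge $ab$, define $z^{ab}$ by $z^{ab}(\pi_{ab}(i))=z(i)$.

Take any demand $d$ with chain $f_1,\dots,f_k$, any $b\in B$, any neighbors $a_1,\dots,a_k$ of $b$, and any $(z_1,\dots,z_k)$ in the support of $\nu_d^{\otimes m}$. For each such choice, create a demand on the path of $d$ whose $j$-th function is $(a_j,f_j,z_j^{a_jb})$. The new instance has polynomial size.

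*YES case.* Install $(a,f,z)$ on $z(\sigma(a))$ if $a\in A'$, and on $V$ otherwise. The $j$-th function of a new demand is then installed on a superset of $z_j(\sigma(b))$, so the demand is satisfied. The cost is at most $\lambda+2\eta M$.

*NO case.* Suppose that a feasible placement costs at most $\mathrm{OPT}-\gamma$. Let $g_{a,f,S}(z)$ indicate that $(a,f,z)$ is installed exactly on $S$. Let $g_{b,f,S}(z)$ be the average of $g_{a,f,S}(z^{ab})$ over the neighbors $a$ of $b$, and put
$$C(b)=\sum_{f,S}c_f(S)\,\mathbb E\,g_{b,f,S}.$$
When $b$ is the endpoint of a random edge, $\mathbb E\,C(b)$ is the cost of the placement. By Markov's inequality, $C(b)\le\mathrm{OPT}-\gamma/2$ with probability at least $\gamma/(2M)$.

Fix such a $b$ and let $\delta=\gamma/(2^{n+2}M)$. For each $f$, let $S_f$ be the cheapest set with $\mathbb E\,g_{b,f,S_f}\ge\delta$. Then
$$C(b)\ge(1-2^n\delta)\sum_fc_f(S_f)\ge\sum_fc_f(S_f)-\gamma/4.$$
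So $(S_f)$ costs less than $\mathrm{OPT}$ and violates some original demand $d$. It follows that $\mathbb E_{\nu_d^{\otimes m}}\prod_jg_{b,f_j,S_{f_j}}=0$, since a nonzero term would exhibit a violated new demand.

By Mossel's theorem, some $g_{b,f,S_f}$ has a coordinate $i$ of influence at least $\tau$. Label $b$ with $i$. By convexity, at least a $\tau/2$ fraction of its neighbors $a$ satisfy $\mathrm{Inf}^{\le D}_{\pi_{ab}(i)}(g_{a,f,S_f})\ge\tau/2$.

For each $a$, at most $2^{n+1}|\mathcal F|D/\tau$ coordinates have influence at least $\tau/2$ on some $g_{a,f,S}$. Label $a$ with a random one of them, if there is any. The expected fraction of satisfied edges is at least a positive constant independent of $m$. Choosing $\zeta$ below this constant gives a contradiction.

Finally, we remove repetitions. Replace every function by $N>s2^n$ clones, each with $1/N$ of its costs. Replace every demand by all its versions with pairwise distinct clones. The optimum does not increase. Conversely, give each function the cheapest set used by at least $s$ of its clones. This is feasible and increases the cost by a factor of at most $(1-s2^n/N)^{-1}$. Taking $\eta,\gamma$ small and $N$ large finishes the proof. ∎

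### 3.1 A Rounding Algorithm for Short Chains

For a distribution $\mu$ on subsets of $V$, write $h(I)=\Pr_{S\sim\mu}[S\cap I\ne\emptyset]$.

**Lemma 2.** *Let the load be at most $r$, let $c$ be a nonnegative cost on nodes, and let $0<p\le1/2$. Call an interval heavy if $h(I)\ge p$. For every integer $t\ge1$, some set meets all heavy intervals and costs at most*
$$\Big(t+\frac{e^2r}{p}(tp+1)(1-p)^t\Big)\,\mathbb E_\mu c(S).$$
*If $r=1$, some such set costs at most $\mathbb E_\mu c(S)/p$.*

*Proof.* Let $x_v=\Pr[v\in S]$. Represent the nodes of a route $P$ by consecutive half-open segments of lengths $x_v$. Select the nodes whose segments meet a uniformly shifted copy of $p\mathbb Z$. Every heavy interval of $P$ has total length at least $p$, so it contains a selected node. Each node $v$ is selected with probability at most $x_v/p$.

Hence some set $H_P$ meets all heavy intervals of $P$ and costs at most $\sum_{v\in P}c(v)x_v/p$. Together, these sets cost at most $(r/p)\mathbb E\,c(S)$. This settles the case $r=1$.

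In general, let $T$ be the union of $t$ independent samples of $\mu$. For every route $P$, add each $v\in H_P$ that lies in a heavy interval of $P$ missed by $T$. The result meets all heavy intervals. It remains to show that, for fixed $P$ and $v$, this addition has probability at most $e^2(tp+1)(1-p)^t$.

Give each node $a\le v$ of $P$ the level $\lfloor t\min\{p,h([a,v])\}\rfloor$. Let $[a,b]\ni v$ be heavy, and let $a'\le v$ be the last node with the same level as $a$. We claim that $h([a',b])\ge p-1/t$. If $h([a,v])\ge p$, then already $h([a',v])\ge\lfloor tp\rfloor/t$. Otherwise,
$$h([a,b])-h([a',b])\le h([a,v])-h([a',v])<1/t.$$
The first inequality holds because a set that meets $[a,b]$ but not $[a',b]$ also meets $[a,v]$ but not $[a',v]$.

Thus $[a,b]$ contains the shortest interval that starts at $a'$ and has $h\ge p-1/t$. There are at most $tp+1$ such intervals, one per level. Each is missed by $T$ with probability at most $(1-p+1/t)^t\le e^2(1-p)^t$. ∎

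**Theorem 1.** *Let $s\ge2$ and $r\ge3$. Every routing of load at most $r$ satisfies*
$$\alpha(\mathcal R,s)\le\kappa_s(\ln r+\ln\ln r+46).$$

*Proof.* Minimize $\sum_f\mathbb E_{\mu_f}c_f(S)$ over distributions $\mu_f$ on subsets of $V$, subject to $\sum_jh_{f_j}(I_j)\ge1$ for every proper cut. By Lemma 1, this LP is a relaxation. Its size is polynomial for fixed $\mathcal R$ and $s$.

For each $f$, find by enumeration the cheapest set meeting all intervals with $h_f(I)\ge1/s$. Every proper cut has a term of at least $1/s$, so the placement is feasible.

Let $L=\ln r$, and apply Lemma 2 with $p=1/s$ and $t=\lceil\kappa_s(L+\ln L)\rceil$. We have $(1-p)^t\le1/(rL)$ and $tp+1\le3L$. The ratio is therefore at most $t+3e^2s$. The claim follows from $\kappa_s\ge s/2\ge1$. ∎

The enumeration is exponential in $n$, but it can be avoided at a small loss. Let $\mu_f$ include each node $v$ independently with the probability $x(v,f)$ from (1). An interval of $x$-mass at least $1/s$ then has $h_f\ge1-e^{-1/s}\ge1/(s+1)$. The random construction of Lemma 2, with $p=1/(s+1)$, has expected ratio at most $\kappa_{s+1}(\ln r+\ln\ln r+46)$. It runs in polynomial time even when $\mathcal R$ and $s$ are part of the input.

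### 3.2 Matching Lower Bounds

We give each function a set of cheap nodes spread evenly along every route. A local solution then needs about one copy of each function. An actual placement needs many more, because a chain can combine a gap of one function with the next gap of another.

**Definition 3.** An *interleaved instance* has $K$ functions, a node set $X$, and subsets $W_1,\dots,W_K\subseteq X$ of size $w$. For positive integers $\Delta$ and $\beta$, it satisfies the following conditions.

- Every route visits a common node $\mathsf{in}$, then all of $X$ in some order, then a common node $\mathsf{out}$. It may have further nodes before and after these.
- On every route, for all $k,k'$ and $i\le w-\Delta$, the $i$-th node of $W_k$ precedes the $(i+\Delta)$-th node of $W_{k'}$.
- Function $k$ costs 1 on $W_k$ and $\beta$ elsewhere.
- Every chain of length $s$ is demanded on every whole route.

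**Lemma 3.** *An interleaved instance has a local solution of value at most $K(1+2\beta s\Delta/w)$.*

*Proof.* Let $\mu_k$ give probability $1/(w+s\Delta)$ to each singleton of $W_k$, and the remaining probability to $\{\mathsf{in},\mathsf{out}\}$. This has the stated value.

Consider a route and a chain $k_1,\dots,k_s$. Draw $u$ uniformly from $\{1-s\Delta,\dots,w\}$, and put $u_j=u+(j-1)\Delta$. If $1\le u_j\le w$, let $S_j$ consist of the $u_j$-th node of $W_{k_j}$ on the route. Otherwise, let $S_j=\{\mathsf{in},\mathsf{out}\}$.

The variable $u_j$ is uniform on $w+s\Delta$ consecutive integers that include $1,\dots,w$. Hence $S_j$ has law $\mu_{k_j}$. Serve step $j$ at $\mathsf{in}$ if $u_j\le0$, at $\mathsf{out}$ if $u_j>w$, and at the single node of $S_j$ otherwise. These nodes appear in order. ∎

**Theorem 2.** *There are absolute constants $r_0$ and $C$ such that the following holds for $r\ge r_0$ and $2\le s\le r^{1/40}$. Some routing with $r$ routes on at most $3\sqrt r$ nodes, no two with the same source–destination pair, satisfies*
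$$\alpha(\mathcal R,s)\ge\kappa_s\big(\ln r-4\ln(s\ln r)-C\big).$$
*The hard instances use only whole routes.*

*Proof.* All asymptotics are for $r\to\infty$, uniformly in $s$. Put $L=\ln r$ and $y=sL$, and let
$$t=\lfloor\kappa_s(L-4\ln y)\rfloor,\quad \beta=t+1,\quad w=\lceil y^5\rceil,\quad \Delta=\lceil3\sqrt{wL}\rceil,\quad K=\lfloor r/y^2\rfloor.$$
Then $t\ge1$, $\beta\le y$, and $\beta s\Delta/w=O(1/L)$.

*Construction.* Take a prime $q\in[r^{1/3},2r^{1/3}]$, and note that $w\le q$. Let $X=[w]\times\mathbb F_q$. Let $W_1,\dots,W_K$ be the graphs of $K$ distinct polynomials of degree at most 2. Two of these sets share at most two nodes, and each set meets at most $wq^2$ others.

For each of the $r$ routes independently, give the nodes of $X$ independent uniform coordinates in $[0,1)$. The route visits them in increasing order. Add $\mathsf{in}$ and $\mathsf{out}$, together with at most $\lceil\sqrt r\rceil$ sources and as many destinations, so that each route has its own pair. Since $|X|=o(\sqrt r)$, there are at most $3\sqrt r$ nodes.

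Let $\varepsilon=\sqrt{2L/w}$. On a given route, the $i$-th smallest coordinate of $W_k$ differs from $i/w$ by more than $\varepsilon$ with probability at most $2e^{-2w\varepsilon^2}=2r^{-4}$, by Hoeffding's inequality. There are at most $r^3$ choices of the route, $k$ and $i$. Since $\Delta>2\varepsilon w$, the routes define an interleaved instance with probability $1-o(1)$. In that case Lemma 3 gives
$$\lambda\le K(1+O(1/L)).\tag{2}$$

*Cheap placements fail.* Put $K'=\lceil K/L\rceil$. A *candidate* consists of $K'$ functions $k$, each with a set $T_k\subseteq W_k$ of size $t$. The number of candidates is at most $2^Kw^{tK'}=2^{o(r)}$.

Zone $j$ of a route consists of the nodes of $X$ with coordinates in $[(j-1)/s,j/s)$. A route *defeats* a candidate if each of its $s$ zones is missed by at least one of the sets $T_k$.

Fix a candidate, a route and a zone. Let $Z$ count the sets $T_k$ that miss the zone. Each does so with probability
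$$\varphi=(1-1/s)^t=e^{-t/\kappa_s}\ge y^4/r.$$
These events are independent for disjoint sets. Two intersecting sets both miss the zone with probability at most $\varphi^2(1-1/s)^{-2}\le4\varphi^2$. Chebyshev's inequality gives
$$\Pr[Z=0]\le\frac1{K'\varphi}+\frac{4wq^2}{K'}.$$
Summing over the zones, the route fails to defeat the candidate with probability $O(1/y+y^8r^{-1/3})=o(1)$.

The routes are independent, so a candidate survives all of them with probability at most $2^{-r}$. By a union bound, we can fix routes that define an interleaved instance and together defeat every candidate.

Suppose that a feasible placement spends at most $t$ on each of $K'$ functions. Since $\beta>t$, each of these functions $k$ is installed on at most $t$ nodes, all in $W_k$. Enlarge these sets to a candidate, and take a route that defeats it. For each $j$, choose a function $k_j$ whose set misses zone $j$. Extend the first and last zones to the ends of the route. The zones now form a proper cut of the chain $k_1,\dots,k_s$ that is not hit, contradicting Lemma 1.

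Hence $\mathrm{OPT}\ge K(1-1/L)(t+1)$. With (2), this gives $\mathrm{OPT}/\lambda\ge\kappa_s(L-4\ln y-O(1))$. Proposition 1 concludes the proof. ∎

**Corollary 1.** *Let $2\le s=n^{o(1)}$. Over routings with at most $n$ nodes and at most one route per source–destination pair, the largest value of $\alpha(\mathcal R,s)$ is $(2+o(1))\kappa_s\ln n$.*

*Proof.* Apply Theorem 1 with $r=n^2$ and Theorem 2 with $r=\lfloor n^2/9\rfloor$. ∎

**Theorem 3.** *For $s\ge2$, the supremum of $\alpha(\mathcal R,s)$ over lines, that is, routings with a single route, equals $s$.*

*Proof.* The algorithm of Theorem 1 has ratio $s$, by the case $r=1$ of Lemma 2.

For the lower bound, take the route $\mathsf{in},1,2,\dots,Kw,\mathsf{out}$, and let $W_k$ be the residue class of $k$ modulo $K$. This is an interleaved instance with $\Delta=1$ and $\beta=s$. Thus $\lambda\le K(1+2s^2/w)$.

In a feasible placement, call function $k$ *confined* if it is installed only on $W_k$. Let $K_0$ be the number of confined functions. Every other function costs at least $s$. If $K_0\ge2$, we build a chain $k_1,\dots,k_s$ of confined functions as follows.

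Let $z_0=\mathsf{in}$. For $j\ge1$, let $z_j\in W_{k_j}$ be the earliest node at which $k_1,\dots,k_j$ can be completed. For $j<s$, every extension of this prefix is satisfied, and the sets $W_k$ are disjoint. So every confined function other than $k_j$ has a copy strictly after $z_j$. Choose as $k_{j+1}$ the one whose first such copy comes last.

Each of the $s$ intervals $(z_j,z_{j+1}]$ then contains at least $K_0-1$ copies of confined functions. Therefore $\mathrm{OPT}\ge s(K-K_0)+s(K_0-1)=s(K-1)$, a bound that also holds when $K_0\le1$. Let $K,w\to\infty$ and apply Proposition 1. ∎

### 3.3 The Exact Threshold for Long Chains

**Definition 4.** A number $\rho$ is *admissible* for $\mathcal R$ if there are jointly distributed variables $(U_v)_{v\in V}$, each uniform on $[0,1]$, such that $\sum_{v\in P}U_v\le\rho$ almost surely for every route $P$. Let $\rho(\mathcal R)$ be the infimum of the admissible numbers.

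**Theorem 4.** *On every fixed routing $\mathcal R$, the ratio $\rho(\mathcal R)$ is achievable in polynomial time for chains of any length. Every smaller ratio is NP-hard, already for chains of length at most $l$. In particular, $\alpha(\mathcal R,s)=\rho(\mathcal R)$ for all $s\ge l$.*

*Proof. Algorithm.* Compute $x$ satisfying (1). For thresholds $(\theta_v)$, install $f$ at $v$ when $x(v,f)\ge\theta_v$. At most $(|\mathcal F|+1)^n$ placements arise in this way. Return the cheapest feasible one.

Let $\rho$ be admissible, and take $\theta_v=U_v/\rho$. A proper cut contains exactly one location at each node of its path. If it were not hit, its $x$-mass would be less than $\sum_vU_v/\rho\le1$, where the sum is over that path. This contradicts (1). So the random placement is feasible, and its expected cost is at most $\rho$ times that of $x$.

*Hardness.* Fix $0<g<\rho(\mathcal R)$ and an integer $N$ with $g(1+l/N)<\rho(\mathcal R)$. Consider the items $(v,a)\in V\times\{0,\dots,N\}$, and put $\xi(v,a)=a/N$. A set of items is a *cover* if it contains some $(v_j,a_j)$ whenever $v_1,\dots,v_k$ is a route and $a_1+\dots+a_k\ge N$.

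We claim that $g\xi$ dominates no convex combination of incidence vectors of covers. Otherwise, some random cover $Y$ has $\Pr[(v,a)\in Y]\le ga/N$ for all items. Almost surely $(v,0)\notin Y$, so we may define
$$A_v=\max\{a:(v,a)\notin Y\}.$$
Since $Y$ is a cover, $\sum_{v\in P}A_v<N$ on every route $P$.

Let $F_v$ be the distribution function of $A_v$. For $a<N$, the event $A_v\le a$ implies $(v,a+1)\in Y$. Hence $F_v(a)\le g(a+1)/N$. Draw $U_v$ uniformly from $[F_v(A_v-1),F_v(A_v)]$. Then $U_v$ is uniform on $[0,1]$, and on every route
$$\sum_{v\in P}U_v\le\frac gN\sum_{v\in P}(A_v+1)\le g(1+l/N)<\rho(\mathcal R).$$
This contradiction proves the claim.

By separation, there are weights $\omega\ge0$ on the items such that every cover weighs more than $g\langle\omega,\xi\rangle$. The inequality is strict, so we may take $\omega$ positive and rational.

Make each item $(v,a)$ a function, with cost $\omega(v,a)$ at $v$ and cost 0 elsewhere. On every route $v_1,\dots,v_k$, demand all chains $(v_1,a_1),\dots,(v_k,a_k)$ with $\sum_ja_j\ge N$. A feasible placement hits the proper cuts given by $I_j=\{v_j\}$. The items it pays for therefore form a cover, and $\mathrm{OPT}>g\langle\omega,\xi\rangle$.

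For the local solution, give $(v,a)$ the set $V$ with probability $a/N$, and $V\setminus\{v\}$ otherwise. Given a demand, cover $\mathbb Z_N$ by consecutive arcs of sizes $a_1,\dots,a_k$ and draw a uniform point. Give the $j$-th function the set $V$ exactly when its arc contains the point. This happens for some $j$, and then the whole chain can be served at $v_j$, because the route is simple. The value is $\langle\omega,\xi\rangle$, so Proposition 1 gives hardness within $g$. ∎

## 4 Explicit Thresholds

We now evaluate $\rho$ on several families of networks.

**Proposition 2.** *Let $l\ge2$.*

1. *Every routing satisfies $l/2\le\rho(\mathcal R)\le l/2+O\big(\sqrt{l\log(l|\mathcal R|)}\big)$.*
2. *If the nodes can be colored with $l$ colors so that no route repeats a color, then $\rho(\mathcal R)=l/2$. This includes lines. The same value holds when $\mathcal R$ consists of all paths of a bidirected tree and $l\ge4$.*
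3. *If the routes are the edges of a graph with fractional chromatic number $\chi_f$, then $\rho(\mathcal R)=2-2/\chi_f$.*

*Proof.* (1) Taking expectations on a longest route gives the lower bound. For the upper bound, start with independent uniform variables. Condition on all route sums being at most $l/2+\sqrt{(l/2)\ln(l|\mathcal R|)}$. By Hoeffding's inequality, this event has probability at least $1-1/l$. Each conditioned variable has a continuous distribution function with $F_v(u)\le ul/(l-1)$. Replacing $U_v$ by $F_v(U_v)$ restores uniformity and increases each sum by a factor of at most $l/(l-1)$.

(2) We use a known coupling of uniform variables; see [15] for the general theory. Suppose that $k_1+\dots+k_h=l$ and no $k_i$ exceeds $l/2$. Then there are unit vectors $e_i\in\mathbb R^3$ with $\sum_ik_ie_i=0$. For $z$ uniform on the unit sphere, each $U_i=(1+\langle e_i,z\rangle)/2$ is uniform on $[0,1]$, and $\sum_ik_iU_i=l/2$.

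It thus suffices to color the nodes so that each route has at most $k_i$ nodes of color $i$. In the first case, all $k_i$ equal 1. In a tree, color by distance to the center, which is one node or two adjacent nodes. The multiplicities are $(1,2,\dots,2)$ or $(2,\dots,2)$.

(3) If $\rho<2$ is admissible, then $\{v:U_v>\rho/2\}$ is an independent set containing each node with probability $1-\rho/2$. Hence $\rho\ge2-2/\chi_f$.

Conversely, let $p=1/\chi_f\le1/2$. Take a random independent set $J$ containing each node with probability $p$, and an independent uniform variable $W$. Put $U_v=1-pW$ on $J$ and $U_v=(1-p)W$ elsewhere. These variables are uniform, and every edge has sum at most $2-2p$. ∎

With Theorem 4, this gives a dichotomy for unrestricted chains. The problem on $\mathcal R$ is solvable in polynomial time if all routes have at most two nodes and form a bipartite graph. On every other routing, it is NP-hard to approximate within some constant larger than 1. On the three-node line, the threshold is exactly $3/2$, and chains of length three suffice.

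## 5 Conclusion

On a fixed network, the dependence on the number of demands in [1] can be removed. For short chains, its best worst-case replacement is $(1+o(1))\kappa_s\ln r$ in terms of the load, and $s$ on lines. For long chains, it is exactly $\rho(\mathcal R)$ on each network. The routes in Theorem 2 are not shortest paths, and we leave open whether shortest-path routing allows a smaller ratio.
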